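# Best Capra-polyhedral lower bounds for the $\ell_0$ pseudonorm: sharp asymptotics and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$ pseudonorm, the standard measure of sparsity, is discontinuous. Still, for an $\ell_p$ source norm with $1<p<\infty$, it is the supremum of its Capra-affine minorants, and Le Franc, Chancelier and De Lara have proposed to approximate it by a maximum of finitely many of them. We determine the exact asymptotics of the least mean error that $N$ minorants can achieve on $\mathbb R^d$. Let $q$ be the conjugate exponent of $p$. The error has order $N^{-2/(d-1)}$ if $d<q+1$ and order $N^{-2/(p(d-2))}$ if $d>q+1$, with a logarithmic factor at $d=q+1$. From this critical dimension on, the contact points of the best lower bounds concentrate on the coordinate hyperplanes, according to a Dirichlet law. For the Euclidean norm on $\mathbb R^3$, the least error is equivalent to $\frac{10\pi}{\sqrt3}\frac{(\log N)^2}{N}$.

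**Keywords.** $\ell_0$ pseudonorm; Capra-subdifferential; polyhedral approximation; quantization

## 1 Introduction

Sparsity is measured by the $\ell_0$ pseudonorm, the size of the support of a vector. Affine minorants say almost nothing about this function. Chancelier and De Lara [4, 5] showed that the situation changes when the scalar product is replaced by the Capra coupling: for the $\ell_p$ source norms with $1<p<\infty$, the function $\ell_0$ is a supremum of Capra-affine functions. Le Franc, Chancelier and De Lara [12] then computed its Capra-subdifferential. As an application [12, §4.2], they pick finitely many points, take a Capra-subgradient at each, and obtain a "polyhedral-like" lower bound that is exact at these points. Capra-subgradients, in particular those of least norm, have also been proposed for cutting plane methods [14].

We ask how accurate such a lower bound can be when it has $N$ pieces, and where its points should be placed. To our knowledge, no rate was known. Our main result answers both questions, up to a factor $1+o(1)$, for all $d\ge2$ and $p\in\,]1,\infty[$. The answer changes at the dimension $d=q+1$. The cause is a feature of the formulas in [12]: the smallest Capra-subgradient at a unit vector $u$ of full support has size about $(\min_i|u_i|)^{-p}$.

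The closest earlier results concern smooth objects. Asymptotic formulas of order $N^{-2/n}$, where $n$ is the dimension of the underlying manifold, are known for quantization [8, 10, 16] and for polytopes approximating smooth convex bodies [3, 10, 13]. They are also known for maxima of quadratic functions [7] and, in weighted form, for affine minorants of smooth Lipschitz convex functions [2]. In each case, the constant is given by the integral of a local density. On noncompact manifolds, such formulas hold under moment conditions [1, 11], and Iacobelli [11] showed that the rate can fail in the hyperbolic plane. In our problem, the integral diverges as soon as $d\ge q+1$, and we find the asymptotics that replace the classical ones. A similar trichotomy occurs in Weyl laws for singular metrics [6].

We collect background material in §2. We state and prove the main theorem in §3. In §4, we spell out the Euclidean case, and we discuss random points and other source norms.

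## 2 Background on Capra-polyhedral lower bounds

We fix $d\ge2$ and $p,q\in\,]1,\infty[$ with $1/p+1/q=1$. We denote by $\mathbb S$ the unit sphere of $\|\cdot\|_p$, by $|\cdot|$ the Euclidean norm, and by $\#U$ the cardinality of a set $U$. The letters $c,C$ stand for positive constants that depend only on $d$, $p$ and their subscripts. We write $X\asymp Y$ when $cY\le X\le CY$.

### 2.1 Cuts and their mean error

The Capra coupling [4] is given by $¢(x,y)=\langle x,y\rangle/\|x\|_p$ for $x\neq0$, and $¢(0,y)=0$. For $u\in\mathbb S$, we set $u^*=(\operatorname{sign}(u_i)|u_i|^{p-1})_i$, so that $\|u^*\|_q=\langle u,u^*\rangle=1$.

**Definition 1.** A *cut* is a function $a=¢(\cdot,y)-z$, with $y\in\mathbb R^d$ and $z\in\mathbb R$, such that $a\le\ell_0$ on $\mathbb R^d$. Writing $y=\lambda u^*$ with $\lambda\ge0$ and $u\in\mathbb S$, we call $u$ the *anchor* of the cut. If $y=0$, the anchor is chosen arbitrarily.

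The Capra-subdifferential $\partial_¢\ell_0(x)$ is the set of slopes $y$ of the cuts that are exact at $x$, that is, such that $a(x)=\ell_0(x)$.

A finite maximum $g$ of cuts is continuous on $\mathbb S$, so it cannot approximate $\ell_0$ uniformly. We therefore average the error over the unit ball. Equivalently, let $\mu$ be the law of $X/\|X\|_p$ when $X$ is uniform in the unit ball. We set
$$
\operatorname{err}(g)=\int_{\mathbb S}(\ell_0-g)\,d\mu,\qquad E_N=\inf\{\operatorname{err}(g)\mid g\text{ is a maximum of }N\text{ cuts}\}.
$$
Cuts may be repeated, so $E_N$ is nonincreasing.

Let $\|y\|_{(k,q)}$ be the $\ell_q$ norm of the $k$ entries of $y$ of largest modulus.

**Proposition 2** (from [12], Theorem 4 and Lemma 7). *The set $\partial_¢\ell_0(x)$ is nonempty for every $x$. If $u\in\mathbb S$ has full support, then $\partial_¢\ell_0(u)$ consists of the vectors $y=\lambda u^*$, $\lambda\ge0$, such that $\|y\|_{(k+1,q)}-\|y\|_{(k,q)}\ge1$ for $0\le k\le d-1$.*

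As $k\mapsto\|y\|_{(k,q)}$ is concave, only the last inequality matters. It reads $\lambda\delta_u\ge1$, where $\delta_u=1-(1-\min_i|u_i|^p)^{1/q}$. Hence the smallest subgradient at $u$ gives the cut
$$
a_u(x)=d-\frac{1-\langle x,u^*\rangle}{\delta_u},\qquad x\in\mathbb S. \tag{1}
$$

### 2.2 Coordinates on the sphere

We use throughout the exponents
$$
n=d-1,\qquad \beta=\frac2p,\qquad \kappa=n-1+\beta,\qquad \gamma=\frac n{n+2},\qquad \theta=\max\Big\{\gamma,\frac{n-1}\kappa\Big\}.
$$
A direct computation shows that
$$
n-q,\qquad \frac{n-1}\kappa-\gamma\qquad\text{and}\qquad(3-\beta)\gamma-1\qquad\text{have the same sign.} \tag{2}
$$

Let $\Omega=\{\xi\in\,]0,\infty[^d\mid|\xi|=1\}$, with its surface measure $\sigma$, and let $m(\xi)=\min_i\xi_i$. The Mazur map $x\mapsto\hat x=(|x_i|^{p/2})_i$ identifies each of the $2^d$ open orthants of $\mathbb S$ with $\Omega$.

Under $\mu$, the signs are independent and uniform, and $(|x_i|^p)_i$ follows the Dirichlet law with all parameters $1/p$ [15]. The restriction of $\mu$ to one orthant therefore becomes $\rho\,d\sigma$, where
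$$
\rho(\xi)=c_0\prod_{i=1}^d\xi_i^{\beta-1},\qquad c_0=\frac{\Gamma(d/p)}{2\,\Gamma(1/p)^d}.
$$
Finally, $\delta_u=\delta(m(\hat u))$, where the increasing function $\delta(t)=1-(1-t^2)^{1/q}$ satisfies $t^2/q\le\delta(t)\le t^2$ on $[0,1]$.

## 3 Best lower bounds for the $\ell_p$ source norms

Theorem 3 below is our main result. It involves Zador's constant $Z_n$, recalled in Appendix A, and the quantities
$$
W(\xi)=\frac{2}{pq\,\delta(m(\xi))},\qquad I=2^d\int_\Omega(\rho W)^\gamma d\sigma,\qquad \omega=\theta^{-\theta}(1-\theta)^{\theta-1},
$$
$$
\alpha=\frac{d-1}{p(d-2)+2},\qquad J=4d\,c_0^\theta\,\frac{\Gamma(\alpha)^n}{\Gamma(n\alpha)}.
$$

**Theorem 3.** *As $N\to\infty$, the following holds.*

- *If $d<q+1$, then $I<\infty$ and*
$$
E_N\sim Z_{d-1}\,I^{\frac{d+1}{d-1}}\,N^{-\frac2{d-1}}.
$$
- *If $d=q+1$, then*
$$
E_N\sim\frac2p\,Z_{d-1}\Big(\frac{J\log N}{d-2}\Big)^{\frac{d+1}{d-1}}N^{-\frac2{d-1}}.
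$$
- *If $d>q+1$, then, with the constant $K\in\,]0,\infty[$ of Proposition 6,*
$$
E_N\sim\Big(\frac{KJ}{\omega}\Big)^{1/\theta}N^{-\frac{2}{p(d-2)}}.
$$

*Moreover, let $g_N$ be maxima of $N$ cuts with $\operatorname{err}(g_N)\sim E_N$. The empirical distribution of their anchors converges weakly to the law $\mu_\infty$ of a random point $x\in\mathbb S$ with independent uniform signs, whose moduli are distributed as follows.*

- *If $d<q+1$, then $\hat x$ has a density proportional to $(\rho W)^\gamma$ on $\Omega$.*
- *If $d\ge q+1$, then one uniformly chosen coordinate of $x$ vanishes, and the remaining $|x_i|^p$ follow the Dirichlet law with all parameters $\alpha$.*

The proof takes four steps. In §3.1, we compare arbitrary cuts with the cuts (1), which leads to a quantization problem on $\Omega$. In §3.2, we solve a model of this problem near a facet of $\Omega$. In §3.3, we assemble the local results. In §3.4, we return to $\ell_0$.

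### 3.1 Reduction to a quantization problem

For $\xi,\eta\in\Omega$, we define
$$
\Delta(\xi,\eta)=1-\sum_i\xi_i^{2/p}\eta_i^{2/q},\qquad L(\xi,\eta)=\min\Big\{1,\frac{\Delta(\xi,\eta)}{\delta(m(\eta))}\Big\}.
$$

**Lemma 4.** *Let $a$ be a cut with anchor $u$, and let $x\in\mathbb S$ have full support. If $u$ lies in the same open orthant as $x$, then*
$$
d-a(x)\ge\min\{1,d-a_u(x)\}=L(\hat x,\hat u).
$$
*Otherwise, $d-a(x)\ge1$.*

*Proof.* On $\mathbb S$, we have $a=h\circ D$, where $D=1-\langle\cdot,u^*\rangle\ge0$ and $h$ is affine and nonincreasing. Also, $h(0)=a(u)\le\ell_0(u)$. If $u$ has a zero coordinate, then $a\le d-1$ on $\mathbb S$ and we are done.

Otherwise, let $u'\in\mathbb S$ be obtained from $u$ by setting an entry of least modulus to zero and normalizing. Then $D(u')=\delta_u$, so $h(\delta_u)\le\ell_0(u')=d-1$. Together with $h(0)\le d$, this gives
$$
d-h(t)\ge\min\{1,t/\delta_u\},\qquad t\ge0.
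$$
If $x$ and $u$ lie in the same orthant, then $D(x)=\Delta(\hat x,\hat u)$, which proves the first claim. If $x_iu_i<0$ for some $i$, Hölder's inequality gives $\langle x,u^*\rangle\le(1-|u_i|^p)^{1/q}$. Hence $D(x)\ge\delta_u$, which proves the second claim. ∎

We have $\Delta(\xi,\eta)=\sum_i\varphi(\xi_i,\eta_i)$, where
$$
\varphi(s,t)=\frac{s^2}p+\frac{t^2}q-s^{2/p}t^{2/q}.
$$
This function is continuous and 2-homogeneous on $[0,\infty[^2$. By Young's inequality, it is positive off the diagonal. A Taylor expansion, followed by compactness, gives
$$
\varphi(s,t)=\frac{2}{pq}(s-t)^2\big(1+O(|s/t-1|)\big)\ \text{ as }s/t\to1,\qquad \varphi(s,t)\asymp(s-t)^2\ \text{ everywhere.} \tag{3}
$$

**Lemma 5.** *For $\xi,\eta\in\Omega$ and $\varepsilon\in\,]0,1[$, we have*
$$
\min\Big\{1,c\frac{|\xi-\eta|^2}{m(\eta)^2}\Big\}\le L(\xi,\eta)\le C\frac{|\xi-\eta|^2}{m(\eta)^2}, \tag{4}
$$
$$
L(\xi,\eta)<1-\varepsilon\implies|\xi-\eta|\le C_\varepsilon\,m(\xi). \tag{5}
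$$

*Proof.* The bounds (4) follow from (3) and $\delta(t)\asymp t^2$. To prove (5), choose $i$ with $\xi_i=m(\xi)$. Hölder's inequality on the other coordinates gives
$$
\Delta(\xi,\eta)\ge\delta(\eta_i)-\xi_i^\beta\eta_i^{2-\beta}\ge\delta(\eta_i)\big(1-q(\xi_i/\eta_i)^\beta\big).
$$
Since $\eta_i\ge m(\eta)$, the inequality $L(\xi,\eta)<1-\varepsilon$ forces $m(\eta)\le(q/\varepsilon)^{1/\beta}m(\xi)$. By (4), it also forces $|\xi-\eta|\le Cm(\eta)$. ∎

For a finite set $U\subset\Omega$ of *sites*, let $L(\xi,U)=\min_{\eta\in U}L(\xi,\eta)$, with $L(\xi,\emptyset)=1$. As in Lagrangian treatments of quantization [9], we charge a price $\tau>0$ per site instead of fixing their number. For a Borel set $A\subset\overline\Omega$, we put
$$
F_\tau(A)=\inf_{U\subset\Omega}\Big(\int_{A\cap\Omega}L(\cdot,U)\,\rho\,d\sigma+\tau\,\#U\Big).
$$
This set function is monotone, subadditive, and at most $\int_{A\cap\Omega}\rho\,d\sigma$. It is therefore countably subadditive. We shall see that $F_\tau(\Omega)$ has order
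$$
R(\tau)=\tau^{1-\theta}\big(\log(1/\tau)\big)^b,\qquad\text{where } b=1\text{ if }n=q,\text{ and }b=0\text{ otherwise.}
$$

### 3.2 A model problem in a half-space

In this subsection, we assume that $n\ge q$, so that $n\ge2$. Let $\mathbb H=\,]0,\infty[\times\mathbb R^{n-1}$. For $v=(s,w)$ and $v'=(t,w')$ in $\mathbb H$, we set
$$
L_0(v,v')=\min\Big\{1,\frac{q\varphi(s,t)+\beta|w-w'|^2}{t^2}\Big\},\qquad f(A)=\inf_{U\subset\mathbb H}\Big(\int_AL_0(v,U)\,s^{\beta-1}dv+\#U\Big).
$$
The loss $L_0$ is invariant under dilations and horizontal translations. The measure $s^{\beta-1}dv$, which we call *mass*, is homogeneous of degree $\kappa$.

By (3) and the inequality $q\varphi(s,t)/t^2\ge1-q(s/t)^\beta$, the estimates (4) and (5) also hold for $L_0$, with $m(v)=s$. We write $B_T=\,]0,T[^n$.

**Proposition 6.** *There is $K\in\,]0,\infty[$ such that $f(B_T)\sim KT^{n-1}(\log T)^b$ as $T\to\infty$. If $n=q$, then $K=\omega(\beta Z_n)^\gamma$.*

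*Proof.* **First, let $n>q$.** Consider a cube $Q$ of side $h\ge1$ in the slab $\{h\le s\le2h\}$. By (4), a grid of $k^n$ sites gives $f(Q)\le Ch^\kappa k^{-2}+k^n$. Taking $k=\lceil h^{\kappa/(n+2)}\rceil$, we get $f(Q)\le Ch^{\kappa\gamma}$. Since $n-1=\kappa\theta$, it follows that
$$
f\big([h,2h]\times\,]0,T'[^{n-1}\big)\le C\,T'^{\,n-1}h^{\kappa(\gamma-\theta)},\qquad1\le h\le T'.
$$
Here $\gamma<\theta$, by (2). For $1\le T\le T'$, we cover $B_{T'}$ by horizontal translates of $B_T$ and by such slabs with $h=T,2T,4T,\dots$ This gives
$$
f(B_{T'})\le\lceil T'/T\rceil^{n-1}f(B_T)+C\,T'^{\,n-1}T^{\kappa(\gamma-\theta)}.
$$
Divide by $T'^{\,n-1}$, take the upper limit in $T'$, and then take the lower limit in $T$. We find that $f(B_T)/T^{n-1}$ has a finite limit $K$.

To see that $K>0$, let $P=[h,2h]\times\,]0,T[^{n-1}$, with $h$ small and fixed. By (5), for any site $v'$, the set $\{v\in P\mid L_0(v,v')<1/2\}$ has mass at most $Ch^\kappa\le2$. Hence, for every $U$,
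$$
\int_PL_0(v,U)s^{\beta-1}dv\ge\tfrac12\big(\operatorname{mass}(P)-2\,\#U\big).
$$
Thus $f(B_T)\ge\operatorname{mass}(P)/2\ge cT^{n-1}$ for $T>2h$.

**Second, let $n=q$.** Put $K=\omega(\beta Z_n)^\gamma$, and note that $\kappa\gamma=n-1$. Fix a small $\zeta>0$ and let $s_j=(1+\zeta)^j$. We tile each slab $\{s_j\le s\le s_{j+1}\}$ by cubes of side $\zeta s_j$. For $v,v'$ in such a cube $Q$, (3) gives
$$
L_0(v,v')=(1+O(\zeta))\,\beta\,\frac{|v-v'|^2}{s_j^2},\qquad s^{\beta-1}=(1+O(\zeta))\,s_j^{\beta-1}.
$$
We dilate by $1/s_j$ and apply Lemma 13 with the price $s_j^{-\kappa}$. For $j\ge j_0(\zeta)$, we obtain
$$
f(Q)\le(1+O(\zeta))\,K\zeta^ns_j^{n-1}. \tag{6}
$$

Let $Q'$ be the cube concentric with $Q$ and smaller by the factor $1-\zeta$. If $v\in Q'$ and $v'\notin\operatorname{int}Q$, then $|v-v'|\ge\zeta^2s_j/2$ and $t\le s+|v-v'|$. Hence $L_0(v,v')\ge c_\zeta$, by (4). The truncated part of Lemma 13 now shows that, after increasing $j_0$, every $U$ satisfies
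$$
\int_{Q'}L_0(v,U)s^{\beta-1}dv+\#(U\cap\operatorname{int}Q)\ge(1-O(\zeta))\,K\zeta^ns_j^{n-1}. \tag{7}
$$

We sum (6) over the cubes that meet $B_T$, and (7) over the cubes contained in $B_T$. In both sums, a level contains $(1+O(\zeta))(T/(\zeta s_j))^{n-1}$ cubes, because $s_j\le T$. It therefore contributes $(1+O(\zeta))K\zeta T^{n-1}$.

There are $\log T/\log(1+\zeta)+O_\zeta(1)$ levels, and the part of $B_T$ below $s_{j_0}$ has mass $O_\zeta(T^{n-1})$. Thus the upper and lower limits of $f(B_T)/(T^{n-1}\log T)$ are both $(1+O(\zeta))K$. We conclude by letting $\zeta\to0$. ∎

### 3.3 Asymptotics of the quantization problem

We first identify the parts of $\Omega$ that do not contribute. Let $X_r$ be the set of points of $\overline\Omega$ with at least two coordinates smaller than $r$. Let $\overline F(A)=\limsup_{\tau\to0}F_\tau(A)/R(\tau)$.

**Lemma 7.**

1. *If $n<q$, then $I<\infty$ and $\overline F(\{m<r\})\to0$ as $r\to0$.*
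2. *If $n\ge q$, then $\overline F(\{m\ge r\})=0$ for every $r>0$.*
3. *In all cases, $\overline F(X_r)\to0$ as $r\to0$.*

*Proof.* For $A\subset\Omega$, let $A^+$ be the union of the balls $B(\xi,m(\xi)/2)$, $\xi\in A$, taken in the Euclidean unit sphere. We claim that
$$
F_\tau(A)\le C\int_{A^+}\psi_\tau\,d\sigma,\qquad\text{where }\psi_\tau=\min\big\{\rho,\ \tau^{1-\gamma}(\rho/m^2)^\gamma\big\}. \tag{8}
$$
By the $5r$-covering lemma, there are countably many points $\xi^j\in A$, with $m_j=m(\xi^j)$, such that the balls $B(\xi^j,m_j/10)$ are disjoint and the balls $A_j=B(\xi^j,m_j/2)$ cover $A$. On $A_j$, each coordinate is within a factor 2 of its value at the center. Thus $A_j$ has $\rho\,d\sigma$-measure comparable to $\mu_j=\rho(\xi^j)m_j^n$.

Using no site gives $F_\tau(A_j)\le C\mu_j$. If $\mu_j\ge\tau$, we use instead a net of mesh $m_j/k$ with at most $Ck^n$ points, where $k=\lceil(\mu_j/\tau)^{1/(n+2)}\rceil$. By (4), this gives $F_\tau(A_j)\le C\mu_j^\gamma\tau^{1-\gamma}$. In both cases,
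$$
F_\tau(A_j)\le C\min\{\mu_j,\mu_j^\gamma\tau^{1-\gamma}\}\le C\int_{B(\xi^j,m_j/10)}\psi_\tau\,d\sigma .
$$
Summing over $j$ proves (8).

On $\{m\ge r\}^+\subset\{m\ge r/2\}$, we have $\psi_\tau\le C_r\tau^{1-\gamma}$. This is $o(R(\tau))$ when $n\ge q$, which proves Item 2.

For the other items, by symmetry, we integrate over the sector $\xi_1\le\dots\le\xi_d$. We use the coordinates $s=\xi_1,\xi_2,\dots,\xi_n$. In this sector,
$$
d\sigma\asymp ds\,d\xi_2\cdots d\xi_n,\qquad m=s,\qquad\rho\asymp s^{\beta-1}\Pi,\qquad\text{where }\Pi=\prod_{i=2}^n\xi_i^{\beta-1}.
$$
The function $\Pi$ is integrable on $]0,1[^{n-1}$.

If $n<q$, then $(\rho/m^2)^\gamma\asymp s^{-(3-\beta)\gamma}\Pi^\gamma$ is integrable, by (2). As $W\asymp m^{-2}$ and $\{m<r\}^+\subset\{m<2r\}$, Item 1 follows from (8). It implies Item 3 in this case.

If $n\ge q$, we split the integral in $s$ at $s_0=(\tau/\Pi)^{1/\kappa}$. We use the first term of the minimum below $s_0$, and the second term above $s_0$. The lower part is at most $C\Pi s_0^\beta=C\tau^{1-\theta}\Pi^\theta$. By (2), the upper part obeys the same bound when $n>q$, and it is at most $C\tau^{1-\theta}\Pi^\theta\log_+(\Pi/\tau)$ when $n=q$. Thus, for small $\tau$,
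$$
\int\psi_\tau\,ds\le CR(\tau)(1+\Pi).
$$
Since $(X_r\cap\Omega)^+\subset X_{2r}$, we get $\overline F(X_r)\le C\int_{\{\xi_2<2r\}}(1+\Pi)\,d\xi_2\cdots d\xi_n$, which tends to $0$ with $r$. ∎

Next, we define a finite measure $\nu$ carried by a set $M\subset\overline\Omega$.

- If $n<q$, then $M=\Omega$ and $\nu=\omega(Z_n\rho W)^\gamma\sigma$.
- If $n\ge q$, then $M$ is the set of points with exactly one zero coordinate, and $\nu=K\kappa^{-b}\rho_0^\theta\,\sigma'$. Here $\sigma'$ is the $(n-1)$-dimensional surface measure, and $\rho_0(\xi)=c_0\prod_{\xi_i\ne0}\xi_i^{\beta-1}$.

In the second case, $(\beta-1)\theta=2\alpha-1$. By Dirichlet's formula, the integral of $\prod_{\xi_i\neq 0}\xi_i^{2\alpha-1}$ over one facet is $2^{1-n}\Gamma(\alpha)^n/\Gamma(n\alpha)$. Therefore,
$$
\Lambda:=2^d\nu(M)=\begin{cases}\omega Z_n^\gamma I&\text{if }n<q,\\ K\kappa^{-b}J&\text{if }n\ge q.\end{cases} \tag{9}
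$$
In both cases, $\nu/\nu(M)$ is the law of $\hat x$ under $\mu_\infty$.

Around each $\xi^0\in M$, we parametrize $\overline\Omega$ by a smooth map $\Phi$ such that $\Phi(0)=\xi^0$ and $D\Phi(0)$ is an isometry. If $n\ge q$ and, say, $\xi^0_1=0$, we take
$$
\Phi(s,w)=\big(s,\sqrt{1-s^2}\,\Psi(w)\big),\qquad s\ge0,
$$
where $\Psi$ is such a parametrization of the unit sphere of $\mathbb R^n$.

A *cell* is a set $\Phi(Q)$, where $Q$ is a closed cube contained in a prescribed neighborhood $O'$ of $0$. If $n\ge q$, we require $Q$ to have a face in $\{s=0\}$.

**Lemma 8.** *Given $\varepsilon>0$ and $\xi^0\in M$, one can choose $O'$ so that, for every cell $A$, the upper and lower limits of $F_\tau(A)/R(\tau)$ lie between $(1-\varepsilon)\nu(A)$ and $(1+\varepsilon)\nu(A)$.*

*Proof.* We write $X\approx Y$ when $X/Y$ can be made uniformly as close to 1 as we wish by shrinking the neighborhoods involved. For $v,v'$ in a small ball $O$ around $0$, we have $|\Phi v-\Phi v'|\approx|v-v'|$ and $d\sigma\approx dv$.

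Let $n<q$. By (3), we have $L(\Phi v,\Phi v')\approx W(\xi^0)|v-v'|^2$ on $O$, and also $\rho(\Phi v)\approx\rho(\xi^0)$. Take $O'=O/2$. By (4), a site outside $\Phi(O)$ has a loss bounded below by a positive constant on $\Phi(O')$. The two parts of Lemma 13 then show that both limits are
$$
\approx\omega\big(Z_n\rho(\xi^0)W(\xi^0)\big)^\gamma\operatorname{vol}(Q)\approx\nu(A).
$$

Let $n\ge q$. Take $v=(s,w)$ and $v'=(t,w')$ in $O\cap\mathbb H$. Applying (3) to the coordinates $i\ge2$, we get
$$
\Delta(\Phi v,\Phi v')=\varphi(s,t)+\frac2{pq}|w-w'|^2+o(|v-v'|^2)\qquad\text{as }v,v'\to0.
$$
The main term is $\asymp|v-v'|^2$, and $\delta(m(\Phi v'))=\delta(t)\approx t^2/q$. Hence
$$
L(\Phi v,\Phi v')\approx L_0(v,v'),\qquad\rho(\Phi v)\approx\rho_0(\xi^0)s^{\beta-1}.
$$

Fix a small $\varepsilon'>0$. By (5), we can choose $O'\subset O$ so small that sites outside $\Phi(O)$ have loss $L\ge1-\varepsilon'$ on $\Phi(O')$, and sites outside $O$ have loss $L_0\ge1-\varepsilon'$ on $O'$. Both losses are at most 1, so discarding these sites multiplies the integrands by at most $1/(1-\varepsilon')$.

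Let $l$ be the side of $Q$. Uniformly in $\tau$, we obtain
$$
F_\tau(A)\approx\inf_{U\subset\mathbb H}\Big(\rho_0(\xi^0)\int_QL_0(v,U)s^{\beta-1}dv+\tau\,\#U\Big)=\tau f(B_T),\qquad T=l\Big(\frac{\rho_0(\xi^0)}\tau\Big)^{1/\kappa},
$$
where the equality follows by dilation. By Proposition 6,
$$
\frac{\tau f(B_T)}{R(\tau)}\longrightarrow K\kappa^{-b}\rho_0(\xi^0)^\theta\,l^{n-1}\approx\nu(A). \qquad∎
$$

We now glue the cells together. To separate them, we add a fixed finite set of sites, as in the classical proof of Zador's theorem [8, Theorem 6.2].

**Proposition 9.** *We have $F_\tau(\Omega)\sim\nu(M)R(\tau)$ as $\tau\to0$. Moreover, for every continuous function $\chi>0$ on $\overline\Omega$,*
$$
\liminf_{\tau\to0}\frac1{R(\tau)}\inf_{U\subset\Omega}\Big(\int_\Omega L(\cdot,U)\rho\,d\sigma+\tau\sum_{\eta\in U}\chi(\eta)\Big)\ge\int\chi^{1-\theta}d\nu. \tag{10}
$$

*Proof.* Fix $\varepsilon>0$ and use the cells of Lemma 8. Their traces on $M$ are all the small cubes of a family of charts of $M$, in which $\nu$ has a continuous positive density.

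**First, we prove the upper bound.** Let $M_r=\{m\ge r\}$ if $n<q$, and $M_r=\{m=0\}\setminus X_r$ if $n\ge q$. This is a compact subset of $M$.

Split $M_r$ into finitely many Borel pieces, each lying in one chart. Cover each piece by open cubes of almost the same total measure, and extract a finite subcover. This yields cells $A_j$ with $\sum_j\nu(A_j)\le\nu(M)+\varepsilon$, whose interiors in $\overline\Omega$ cover $M_r$.

If $n<q$, the uncovered part of $\overline\Omega$ lies in $\{m<r\}$. If $n\ge q$, it lies in $X_r\cup\{m\ge r'\}$ for some $r'>0$, by compactness. We apply subadditivity and Lemmas 7 and 8, then let $r,\varepsilon\to0$. This gives $\overline F(\Omega)\le\nu(M)$.

**Second, we prove (10).** Choose finitely many disjoint compact subsets of $M$, each lying in one chart, that carry all of $\nu$ except $\varepsilon$. In each chart, take the cells of a fine grid that meet the compact set, and shrink them slightly. This yields disjoint cells $A_j$, of arbitrarily small diameter, with $\sum_j\nu(A_j)\ge\nu(M)-2\varepsilon$. Choose a small $r>0$ such that their $r$-neighborhoods $A_j^r$ in $\overline\Omega$ are disjoint.

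There is a finite set $V\subset\Omega$ such that
$$
|\xi-\eta|\ge r\implies L(\xi,V)\le(1+\varepsilon)L(\xi,\eta).
$$
Indeed, if $m(\xi)$ is below a threshold that depends on $r$ and $\varepsilon$, then (5) gives $L(\xi,\eta)\ge1/(1+\varepsilon)$, and any $V$ works. On the remaining compact subset of $\Omega$, (4) gives $L(\xi,\eta)\ge\min\{1,cr^2\}$, and a fine net works.

It follows that $L(\cdot,V\cup(U\cap A_j^r))\le(1+\varepsilon)L(\cdot,U)$ on $A_j$. Let $\chi_j=\inf_{A_j^r}\chi$. For every $U$, we deduce that
$$
(1+\varepsilon)\Big(\int_\Omega L(\cdot,U)\rho\,d\sigma+\tau\sum_{\eta\in U}\chi(\eta)\Big)\ge\sum_j\big(F_{\tau\chi_j}(A_j)-\tau\chi_j\,\#V\big).
$$
Now $R(\tau\chi_j)\sim\chi_j^{1-\theta}R(\tau)$ and $\tau=o(R(\tau))$. By Lemma 8, the left-hand side of (10) is at least $\frac{1-\varepsilon}{1+\varepsilon}\sum_j\chi_j^{1-\theta}\nu(A_j)$. Letting $\varepsilon$, $r$ and the diameters tend to zero proves (10). The case $\chi=1$ gives the lower bound on $F_\tau(\Omega)$. ∎

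### 3.4 Proof of Theorem 3

We proceed in three parts: (i) we solve the problem with a price per cut, (ii) we deduce the asymptotics of $E_N$, and (iii) we locate the anchors.

**(i)** Let $G(\tau)=\min_{N\ge1}(E_N+\tau N)$. We show that
$$
G(\tau)\sim\Lambda R(\tau)\qquad\text{as }\tau\to0. \tag{11}
$$
Let $\chi>0$ be continuous on $\mathbb S$, and let $g$ be a maximum of cuts with anchors $u_1,\dots,u_N$. We apply Lemma 4 and (10) in each of the $2^d$ orthants. As $\ell_0=d$ almost everywhere, we get
$$
\operatorname{err}(g)+\tau\sum_{i=1}^N\chi(u_i)\ge\Big(\Lambda\int\chi^{1-\theta}d\mu_\infty-o(1)\Big)R(\tau), \tag{12}
$$
uniformly in $g$ and $N$. The choice $\chi=1$ gives the lower bound in (11).

For the upper bound, fix $r,\varepsilon>0$. On the compact set $\{x\in\mathbb S\mid\hat x\notin X_r\}$, we have $\ell_0\ge d-1$. By Proposition 2, each of its points has an exact cut, and cuts are continuous on $\mathbb S$. Hence some finite maximum $g_0$ of cuts exceeds $d-1-\varepsilon$ on this set. We include the zero cut, so that $g_0\ge0$.

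Given finite sets $U_1,U_2\subset\Omega$, let $g$ be the maximum of $g_0$ and of all the cuts $a_u$ with $\hat u\in U_1\cup U_2$. Let $x\in\mathbb S$ have full support. If $L(\hat x,U_1\cup U_2)<1$, then $d-g(x)\le L(\hat x,U_1\cup U_2)$ by Lemma 4. Otherwise, we use $g\ge g_0$. In both cases,
$$
d-g(x)\le(1+\varepsilon)L(\hat x,U_1)+d\,\mathbf 1_{X_r}(\hat x)L(\hat x,U_2).
$$
Integrating, and optimizing over $U_1$ and $U_2$, we obtain
$$
G(\tau)\le2^d\big((1+\varepsilon)F_\tau(\Omega)+d\,F_\tau(X_r)\big)+C_{r,\varepsilon}\,\tau.
$$
Proposition 9 and Item 3 of Lemma 7 now give (11).

**(ii)** Let $N_\tau$ attain the minimum in $G(\tau)$. For every $\lambda>0$,
$$
G(\lambda\tau)\le G(\tau)+(\lambda-1)\tau N_\tau.
$$
By (11), $G(\lambda\tau)/G(\tau)\to\lambda^{1-\theta}$. Letting $\lambda\to1$ from both sides, we find
$$
\tau N_\tau\sim(1-\theta)\Lambda R(\tau),\qquad E_{N_\tau}\sim\theta\Lambda R(\tau).
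$$

For large $N$, define $\tau_N\to0$ by $\tau_NN=(1-\theta)\Lambda R(\tau_N)$. For each $\lambda>1$, we eventually have $N_{\lambda\tau_N}\le N\le N_{\tau_N/\lambda}$. As $E_N$ is nonincreasing, it follows that $E_N\sim\theta\Lambda R(\tau_N)$. Since $\log(1/\tau_N)\sim\theta^{-1}\log N$, eliminating $\tau_N$ gives
$$
E_N\sim\Big(\frac\Lambda\omega\Big)^{1/\theta}\Big(\frac{\log N}\theta\Big)^{b/\theta}N^{-(1-\theta)/\theta}.
$$
We insert (9), with $\theta=\gamma$ if $n\le q$ and $\kappa\theta=n-1$ if $n\ge q$. This yields the three formulas of the theorem.

**(iii)** Let $\operatorname{err}(g_N)\sim E_N$, and let $\mu_N$ be the empirical distribution of the anchors of $g_N$. By (ii),
$$
\operatorname{err}(g_N)+\tau_NN\sim\Lambda R(\tau_N).
$$
Let $\chi_1$ be continuous on $\mathbb S$. We apply (12) with $\tau=\tau_N$ and $\chi=1+t\chi_1$, for small $|t|$. We subtract the last relation and divide by $\tau_NN$. This gives
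$$
\liminf_{N\to\infty}\ t\int\chi_1\,d\mu_N\ge\frac1{1-\theta}\int\big((1+t\chi_1)^{1-\theta}-1\big)\,d\mu_\infty.
$$
Dividing by $|t|$ and letting $t\to0$ from both sides, we conclude that $\int\chi_1\,d\mu_N\to\int\chi_1\,d\mu_\infty$. ∎

## 4 The Euclidean case and discussion

We first specialize Theorem 3 to $p=2$. We then examine the choice of the source norm and of the points.

### 4.1 The $\ell_2$ source norm

For $p=2$, the measure $\mu$ is uniform on the sphere, and the critical dimension is $d=3$.

For $d=2$, we have $Z_1=1/12$, and Theorem 3 gives
$$
E_N\sim\frac{64}{3\pi}\Big(\int_0^{\pi/4}\big(2\sin\tfrac t2\big)^{-2/3}dt\Big)^3\frac1{N^2}.
$$
For $d=3$, we have $Z_2=5/(18\sqrt3)$ and $J^2=36\pi$, so that
$$
E_N\sim\frac{10\pi}{\sqrt3}\,\frac{(\log N)^2}N.
$$
For $d\ge4$, the sequence $N^{1/(d-2)}E_N$ has a positive finite limit. A mean error $\varepsilon$ then requires about $\varepsilon^{-(d-2)}$ cuts, whereas the smooth theory would suggest $\varepsilon^{-(d-1)/2}$.

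Here $\alpha=1/2$. For every $d\ge3$, the anchors of the best lower bounds therefore become uniformly distributed on the union of the $d$ coordinate great spheres.

### 4.2 Discussion

First, we compare the exponents $p$. The averages of a nonnegative 0-homogeneous function over two unit balls agree up to constant factors, so the rates can be compared directly. For $d\ge3$, the rate $N^{-2/(d-1)}$ is attained exactly when
$$
1<p<\frac{d-1}{d-2}.
$$
Among the $\ell_p$ norms, the Euclidean norm thus has the best rate only in the plane. At the endpoints $p\in\{1,\infty\}$, the error does not tend to zero, by the biconjugate formulas of [12, Theorem 4].

Second, one may be tempted to draw the points at random from $\mu$. This never achieves the best rate, whichever subgradients are used, because the exponent below is smaller than that of Theorem 3.

**Proposition 10.** *Let $g_N$ be a random maximum of $N$ cuts whose anchors are independent with law $\mu$. Then $\mathbb E[\operatorname{err}(g_N)]\ge cN^{-2/(p(d-2)+2)}$.*

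*Proof.* For small $h$, consider the points $x$ of the positive orthant of $\mathbb S$ with $\hat x_1\le h$ and $\hat x_i\ge1/(2\sqrt d)$ for $i\ge2$. They form a set of measure at least $ch^\beta$.

By Lemma 4 and (5), such a point satisfies $d-g_N(x)\ge1/2$, unless an anchor $u$ in the same orthant satisfies $|\hat u-\hat x|\le Ch$. This event has probability at most $CNh^\kappa$, which is at most $1/2$ when $h$ is a small multiple of $N^{-1/\kappa}$. Fubini's theorem gives the lower bound $cN^{-\beta/\kappa}$, and $\beta/\kappa=2/(p(d-2)+2)$. ∎

Third, the rates in Theorem 3 are not forced by the discontinuity of $\ell_0$ alone. Outside the $\ell_p$ family, the error can decay arbitrarily fast.

**Proposition 11.** *Let $(\varepsilon_N)$ be any sequence of positive numbers. There is a source norm on $\mathbb R^d$, invariant under permutations and sign changes, for which $\ell_0$ is Capra-subdifferentiable everywhere and $E_N\le\varepsilon_N$ for all large $N$. Here the coupling and $\mu$ are those of this norm.*

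*Proof.* Given numbers $t_j\in\,]0,1[$ decreasing to zero, we define
$$
\|x\|=\sum_{j\ge1}2^{-j}\sum_{i=1}^d\max\{|x_i|,\,t_j\|x\|_\infty\}.
$$
This norm lies between $\|x\|_\infty$ and $d\|x\|_\infty$. The zero cut is exact at $0$.

For $x\ne0$, let $i_0$ be the first index at which $|x_i|$ is maximal. Let $y(x)=\sum_{i,j}2^{-j}y^{ij}$, where
$$
y^{ij}=\begin{cases}\operatorname{sign}(x_i)\,e_i&\text{if }|x_i|>t_j\|x\|_\infty,\\ t_j\operatorname{sign}(x_{i_0})\,e_{i_0}&\text{otherwise.}\end{cases}
$$
Term by term, $\langle x',y(x)\rangle\le\|x'\|$, with equality at $x'=x$. Equality at some $x'\neq0$ forces $\operatorname{sign}(x_i)x_i'\ge t_j\|x'\|_\infty>0$ for every $i$ in the support of $x$ and all large $j$. Hence it forces $\ell_0(x')\ge\ell_0(x)$.

The unit vectors $x'$ with $\ell_0(x')<\ell_0(x)$ form a compact set. Therefore, for large $\lambda$, the function
$$
\ell_0(x)-\lambda\big(1-¢(\cdot,y(x))\big)
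$$
is a cut that is exact at $x$.

On the cone $\{\min_i|x_i|>t_k\|x\|_\infty\}$, the vector $y(x)$ takes at most $N_k=d(2k)^d$ values. One cut per value, together with the zero cut, gives a nonnegative lower bound that is exact on this cone. Comparing volumes with those of cubes, we see that the complement of the cone has $\mu$-measure at most $d^{d+1}t_k$. Thus $E_N\le d^{d+2}t_k$ for $N>N_k$. It remains to choose $t_k$ such that $d^{d+2}t_k\le\min_{N\le N_{k+1}}\varepsilon_N$. ∎

## 5 Conclusion

For all $d\ge2$ and all $\ell_p$ source norms with $1<p<\infty$, we have found the asymptotic error of the best Capra-polyhedral lower bounds of $\ell_0$, together with the limiting distribution of their anchors. Below the dimension $q+1$, the error behaves as in smooth convex approximation. From this dimension on, almost all the cuts are spent near the coordinate hyperplanes, and the convergence is slower.

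The constants are explicit in terms of $Z_{d-1}$ when $d\le q+1$. When $d>q+1$, the constant $K$ is characterized by a problem in a half-space, and we do not know a closed form for it.

## A Background on quantization

**Theorem 12** (Zador [16]; see [8], Theorem 6.2). *There is $Z_n\in\,]0,\infty[$ such that, for every cube $Q\subset\mathbb R^n$,*
$$
\inf_{\#U\le N}\int_Q\operatorname{dist}(v,U)^2\,dv\sim Z_n\operatorname{vol}(Q)^{1+2/n}N^{-2/n}\qquad\text{as }N\to\infty.
$$

One has $Z_1=1/12$ and, by Fejes Tóth's theorem, $Z_2=5/(18\sqrt3)$; see [8]. We use the following form of Theorem 12. It is applied only when $\theta=\gamma$, in which case $\gamma^{-\gamma}(1-\gamma)^{\gamma-1}=\omega$.

**Lemma 13.** *Let $Q\subset\mathbb R^n$ be a closed cube, and let $\lambda,h>0$. As $\tau\to0$, both*
$$
\inf_{\emptyset\ne U\subset Q}\Big(\int_Q\lambda\operatorname{dist}(v,U)^2dv+\tau\,\#U\Big)\quad\text{and}\quad\inf_{U\subset\mathbb R^n}\Big(\int_Q\min\{h,\lambda\operatorname{dist}(v,U)^2\}\,dv+\tau\,\#U\Big)
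$$
*are equivalent to $\gamma^{-\gamma}(1-\gamma)^{\gamma-1}(\lambda Z_n)^\gamma\operatorname{vol}(Q)\,\tau^{1-\gamma}$.*

*Proof.* Projecting the sites onto $Q$ does not increase their distances to the points of $Q$. Adding a fixed fine grid makes the truncation inactive. So the two infima differ by $O(\tau)$.

In the first infimum, the optimal number of sites tends to infinity as $\tau\to0$. The claim then follows from Theorem 12 and from the identity
$$
\min_{N>0}\big(BN^{-2/n}+\tau N\big)=\gamma^{-\gamma}(1-\gamma)^{\gamma-1}B^\gamma\tau^{1-\gamma},\qquad B>0.\qquad∎
$$
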